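# The pointwise minimax cost of admissibility in nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The local linear smoother is nearly minimax at each point, but it is inadmissible as an estimator of the vector of regression values. We ask whether an admissible estimator can retain its pointwise performance. The errors are normal and the design density is continuous and positive on $[0,1]^d$. The criterion is the maximum root mean squared error over the second-order Taylor class, averaged over all design points.

The answer is negative in every dimension. Any estimator that is the gradient of a function of the responses needs asymptotically at least $\kappa_d2^{d/2}$ times as many observations as the local linear smoother. Here $\kappa_d$ is explicit, $\kappa_d2^{d/2}>1$, and $\kappa_d\to1$ as $d\to\infty$. The bound covers all admissible estimators, posterior means and least squares estimators with a fixed penalty, linear or not.

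For linear estimators we find exact constants. The least sample size factor is $2^{d/2}$ for symmetric smoothers. For admissible linear smoothers in dimension one it is $10\sqrt{15}/27=1.434\ldots$.

## 1 Introduction

Suppose that
$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent $N(0,B)$ errors, and that the values $\mu=(m(X_1),\dots,m(X_n))$ are to be estimated. Three approaches are in common use.

1. *Local fitting.* A line or plane is fitted around each point by kernel-weighted least squares.
2. *Penalized least squares.* One minimizes $|Y-\mu|^2+\mathrm{pen}(\mu)$. Examples are smoothing splines, kernel ridge regression, series estimators and trend filtering.
3. *Bayes rules.* One reports the posterior mean of $\mu$.

Fan (1993) showed that the first approach, with Epanechnikov's kernel, has asymptotic minimax efficiency at least 89.6% at a point. He also observed that it renders the Gasser–Müller estimator asymptotically inadmissible. In the exact sense, however, the local linear smoother is itself inadmissible. Its matrix is in general not symmetric, so by a theorem of Cohen (1966) its total squared error risk can be improved uniformly in $\mu$.

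It is natural to look for an estimator with both virtues, admissibility and the pointwise efficiency of local fitting. We show that there is none, when efficiency is measured over Fan's Taylor class and averaged over all design points.

The obstacle is shared by the second and third approaches. Their estimators are gradient fields in $Y$, and the bias of a gradient field obeys a conservation law. The local linear smoother owes its efficiency to overestimating convex functions and underestimating concave ones. A gradient field cannot do this on average over the design, at all levels of the response. The effect is much the same as doubling the bound on the curvature. For symmetric linear smoothers it is asymptotically exactly the same.

Section 2 describes the estimators and constructs two smoothers, whose risks are found in section 3. Section 4 gives the lower bounds and the exact constants. Section 5 treats a globally bounded second derivative and discusses earlier work. Proofs are in section 6.

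## 2 Gradient estimators and symmetric smoothers

We condition on the design throughout. Call $\hat\mu:\mathbb R^n\to\mathbb R^n$ a *gradient estimator* if $\hat\mu=\nabla\Phi$ almost everywhere for a locally Lipschitz function $\Phi$. Admissibility refers to the loss $|\hat\mu-\mu|^2$ with $\mu\in\mathbb R^n$. We use two known results.

- Every admissible estimator is almost everywhere a generalized Bayes rule $y+B\nabla\log p(y)$, where $p$ is a finite, smooth, positive marginal density (Brown (1971)).
- A linear estimator $SY$ is admissible if and only if $S$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal 1 (Cohen (1966)).

Thus admissible estimators and posterior means are gradient estimators. So is $SY$ for any symmetric $S$. A penalized least squares estimator that exists for every $y$ is a subgradient of the finite convex function
$$\Phi(y)=\sup_\mu\big\{y\cdot\mu-\tfrac12|\mu|^2-\tfrac12\mathrm{pen}(\mu)\big\},$$
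so it too is a gradient estimator. The penalty need not be convex, but it must not depend on $Y$.

Let $h(x)>0$ be a continuous bandwidth function and put $h_i=h(X_i)$. Let $K_0$ be the probability density proportional to $(1-|u|^2)_+$.

**A symmetric smoother.** Let $L_0$ and $L_1$ be the local linear smoother matrices with kernels $K_0$ and $W$, both using bandwidth $h_i$ in row $i$. Here $W$ is a continuous, radial, compactly supported density, which will be much wider than $K_0$. Put
$$S^{\rm sym}=I-\tfrac12\big[(I-L_0)^T(I-L_1)+(I-L_1)^T(I-L_0)\big].\tag{2.1}$$
This matrix is symmetric and reproduces affine functions.

**An admissible smoother for $d=1$.** Put
$$U(x)=\int_0^x\frac{dy}{h(y)},\qquad u_i=U(X_i),\qquad \ell=U(1).$$
For $0\le t\le\ell-1$ form the bin $J_t=\{i:t\le u_i<t+1\}$. Drop the lower restriction if $t<1$, and the upper one if $t>\ell-2$. Each index then belongs to $J_t$ for a set of $t$ of measure one.

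Let $P_t$ be the orthogonal projection onto the indicator vector of $J_t$. Then $D_t=\mathrm{diag}(1_{J_t})-P_t$ is also an orthogonal projection. For $M\ge2$ and $-M<s<\ell-1$, put
$$A_s=\frac1M\int_{[s,s+M]\cap[0,\ell-1]}D_t\,dt .$$
With $\mathbf x=(X_1,\dots,X_n)^T$, define
$$S^{\rm adm}=\int P_t\,dt+\int\frac{A_s\mathbf x\mathbf x^TA_s}{\mathbf x^TA_s\mathbf x}\,ds.\tag{2.2}$$
Since $\int A_s\,ds=I-\int P_t\,dt$, we have
$$y^T(I-S^{\rm adm})y=\int\min_\beta\,(y-\beta\mathbf x)^TA_s(y-\beta\mathbf x)\,ds.\tag{2.3}$$
In words, each bin has its own intercept, while a slope is shared over a stretch of $M$ bandwidths.

## 3 Asymptotic properties

**Condition 1.**

i. The errors in (1.1) are independent $N(0,B)$ and independent of the design.

ii. The $X_i$ are i.i.d. with a continuous positive density $f$ on $\Omega=[0,1]^d$.

Limits are taken as $n\to\infty$ with $d$ fixed, and hold for almost every design sequence. Estimators may depend on the design, on $f$, and on all constants of the problem.

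Fix $C>0$ and $G\in[Cd,\infty]$. Let $\mathcal T(x)$ be the class of functions $m$ with $|m(x)|\le G$ such that, for some vector $\beta$ with $|\beta|\le G$,
$$|m(y)-m(x)-\beta\cdot(y-x)|\le\tfrac C2|y-x|^2\qquad(y\in\Omega).\tag{3.1}$$
This is the curvature constraint of Fan (1993). The main case is $G=\infty$. We allow finite $G$ so that the results are also informative for estimators that shrink affine functions.

Define
$$r_i(\hat\mu)=\sup_{m\in\mathcal T(X_i)}\big\{E(\hat\mu_i-m(X_i))^2\big\}^{1/2},\qquad R(\hat\mu)=\frac1n\sum_{i=1}^nr_i(\hat\mu).$$

For a kernel $K$, possibly signed, put $\nu(K)=\int|u|^2|K|$ and $V(K)=\int K^2$. The usual expression for its maximum mean squared error is
$$\Big(\frac{C\nu(K)h^2}{2}\Big)^2+\frac{BV(K)}{nf(x)h^d}.\tag{3.2}$$
It is minimized by
$$h(x)=\Big(\frac{dBV(K)}{C^2\nu(K)^2nf(x)}\Big)^{1/(d+4)},\tag{3.3}$$
and its square root is then $(1+4/d)^{1/2}C\nu(K)h^2/2$.

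Put $Q=\int(1-|u|^2)_+^2du$. Then $\nu(K_0)=d/(d+4)$ and $V(K_0)=16/\{(d+4)^2Q\}$. Averaging over the design gives the local linear benchmark
$$R_n^*=\frac C2\Big(1+\frac4d\Big)^{-1/2}\Big(\frac{16B}{dC^2Qn}\Big)^{2/(d+4)}\int_\Omega f^{(d+2)/(d+4)}.\tag{3.4}$$

The *sample size factor* of an estimator is
$$\Lambda(\hat\mu)=\{R(\hat\mu)/R_n^*\}^{(d+4)/2}.$$
Thus the benchmark reaches the risk of $\hat\mu$ with $n/\Lambda$ observations. For a kernel $K$, formulas (3.2) and (3.3) correspond to the factor
$$\lambda(K)=\Big(\frac{\nu(K)}{\nu(K_0)}\Big)^{d/2}\frac{V(K)}{V(K_0)}.$$

**Theorem 1.** *Assume Condition 1 and let $\eta>0$.*

*(a) With the bandwidth (3.3) for $K_0$, $\limsup\Lambda(L_0)\le1$.*

*(b) For suitable $W$ and $h$, $\limsup\Lambda(S^{\rm sym})\le2^{d/2}+\eta$.*

*(c) Let $d=1$. For suitable $M$ and $h$, the smoother $S^{\rm adm}$ is admissible for all large $n$, and $\limsup\Lambda(S^{\rm adm})\le10\sqrt{15}/27+\eta$.*

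*In each case $\max_ir_i=O(n^{-2/(d+4)})$, boundary points included.*

Part (a) is essentially the upper bound of Fan (1993) and Fan et al. (1997).

## 4 Asymptotic minimax theory

### 4.1 Lower bounds and exact constants

Put
$$\kappa_d=\max\Big\{\frac{(1+4/d)^{d/4}}{e},\ \frac d2\Big(\frac{1+4/d}{1+e}\Big)^{(d+4)/4}\Big\}.$$

**Theorem 2.** *Assume Condition 1 and $G=\infty$. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat\mu\ \rm gradient}\Lambda(\hat\mu)\ \ge\ \kappa_d\,2^{d/2}\ >\ 1.\tag{4.1}$$
*In particular, no sequence of admissible estimators is asymptotically optimal for the criterion $R$. For finite $G$, the first inequality holds with $\kappa_d$ multiplied by $(1+Cd/(4G))^{-(d+4)/2}$.*

By Theorem 1(b), the best factor for gradient estimators lies between the two rows below. Their ratio tends to one as $d\to\infty$.

| $d$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\kappa_d2^{d/2}$, rounded down | 1.02 | 1.44 | 1.96 | 2.94 | 27.3 |
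| $2^{d/2}$, rounded up | 1.42 | 2 | 2.83 | 4 | 32 |

For linear estimators there is no gap.

**Theorem 3.** *Assume Condition 1 and $G\in[Cd,\infty]$.*

*(a) In every dimension,*
$$\lim_{n\to\infty}\ \inf_{S\ \rm symmetric}\Lambda(S)=2^{d/2}.$$

*(b) If $d=1$, then*
$$\lim_{n\to\infty}\ \inf_{S\ \rm admissible}\Lambda(S)=\frac{10\sqrt{15}}{27}.$$
*The limit in (b) is the same over all symmetric nonnegative definite $S$.*

For $d=1$, the corresponding root mean squared error efficiencies, relative to the local linear smoother, are 87.1% and 86.6%. Neither depends on the design density.

**Remark 1.** If $d\ge2$ and $G=\infty$, no admissible linear smoother has finite risk once $n\ge3$. Finite risk forces $S$ to reproduce affine functions, which gives at least three unit eigenvalues.

**Remark 2.** For uniform $f$, the theorems remain true with $R$ replaced by $(n^{-1}\sum r_i^2)^{1/2}$. This quantity is at least $R$. For the smoothers of Theorem 1, the proof bounds it by the same limit.

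**Remark 3.** It matters that every design point is counted, since an estimator may concentrate its loss in a thin boundary layer. If it keeps the rate $n^{-2/(d+4)}$ uniformly, however, $o(n)$ points contribute negligibly to $R$. The loss must then fall on a nonvanishing fraction of the design.

### 4.2 A conservation law for the bias

Let $c$ be the centre of $\Omega$ and put $g(x)=\frac C2|x-c|^2$. Then $0\le g\le Cd/8$ and $|\nabla g|\le C\sqrt d/2$.

For a symmetric matrix the conservation law is the identity
$$\sum_i\sum_jS_{ij}\{g(X_j)-g(X_i)\}=0.\tag{4.2}$$
The inner sum is the bias at $X_i$ when $m=g-g(X_i)$. For nonlinear estimators we have the following substitute.

**Lemma 1.** *Let $\hat\mu$ be a gradient estimator with $R(\hat\mu)<\infty$, and let $0<A\le G/2$ be finite. There are $a\in[-A,A]$ and $\sigma\in\{-1,1\}$ such that, under $m=a+\sigma g$,*
$$\frac\sigma n\sum_iE\{\hat\mu_i-m(X_i)\}\le\frac{Cd}{8A}R(\hat\mu).$$

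### 4.3 One-sided subproblems

The usual hardest subproblem perturbs the zero function in both directions. We instead perturb the paraboloid $g$, in one direction only, by
$$\phi_i(x)=C\,(h_i^2-|x-X_i|^2)_+.\tag{4.3}$$
This bump has twice the permitted curvature. Nevertheless $g+\phi_i$ satisfies (3.1) at $X_i$, because its Taylor remainder is
$$\tfrac C2|x-X_i|^2-C\min(|x-X_i|^2,h_i^2).$$

An unrestricted estimator protects itself against $g+\phi_i$ by being biased upward at $g$. The conservation law removes this protection on average over $i$. The next lemma measures the consequence.

**Lemma 2.** *Let $E_0,E_1$ denote expectation under $N(\mu_0,BI)$ and $N(\mu_1,BI)$, where $|\mu_1-\mu_0|^2\le B\tau^2$. If a statistic $T$ satisfies $E_0T^2\le r^2$ and $E_1(T-\theta)^2\le r^2$, then*
$$\theta-E_0T\le r\sqrt\psi$$
*both for $\psi=e^{\tau^2}$ and for $\psi=1+e^{\tau^2/2}$. If $T$ is affine, this also holds for $\psi=1+\tau^2$.*

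## 5 Discussion

### 5.1 A globally bounded second derivative

The preliminary version of Fan's paper writes the constraint as $|m''|\le C$. That class is smaller than (3.1), and the function $g+\phi_i$ does not belong to it. Symmetry still has a cost there.

**Theorem 4.** *Assume Condition 1 with $d=1$. In the definition of $r_i$, restrict $m$ further to have a $C$-Lipschitz derivative. Then $\limsup\Lambda(L_0)\le1$, whereas*
$$\liminf_{n\to\infty}\ \inf_{S\ \rm symmetric}\Lambda(S)\ge\frac{32\sqrt6}{71}>1.10 .$$

We do not claim that this constant is sharp, and we have not proved an analogue of (4.1) for the smaller class. Over (3.1), the exact constant for nonlinear gradient estimators in fixed dimension remains open. So does the constant for nonlinear admissible estimators; the upper bound $2^{d/2}$ is proved only for the gradient class.

### 5.2 Relation to other work

The minimax properties of local linear fitting were established by Fan (1993) and Fan et al. (1997), building on Sacks and Ylvisaker (1978) and Donoho and Liu (1991). Zhao (1997) and Armstrong and Kolesár (2020) study linear efficiency under a bounded second derivative. Young (2026) gives nearly sharp constants for unrestricted estimators. These results impose neither admissibility nor a gradient structure.

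The asymmetry of local regression matrices is well known; see Buja, Hastie and Tibshirani (1989). Symmetric versions were proposed by Huang and Chen (2008) and Milanfar (2013). In density estimation, Cline (1988) showed that the admissible kernels are those with Fourier transform in $[0,1]$, which excludes Epanechnikov's. Rice and Rosenblatt (1983) analysed the boundary bias of smoothing splines. Cai, Low and Zhao (2007) study a different conflict, between global and pointwise risk bounds. We know of no earlier result quantifying the pointwise minimax loss caused by admissibility or symmetry.

Several of our tools are adapted from elsewhere. Formula (2.1) is a symmetrized form of Tukey's twicing (Stuetzle and Mittal (1979)). The first term of (2.2) is the regression analogue of Scott's (1985) averaged shifted histogram. Lemma 2 is a constrained risk inequality in the spirit of Brown and Low (1996). The positive definite auxiliary function in section 6.4 follows Delsarte's linear programming method.

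## 6 Proof

Put $\varepsilon=n^{-1/(d+4)}$. All bandwidths have the form $h=\varepsilon H$, with $H$ fixed, continuous and positive. Write $N_i=nf(X_i)h_i^d$ and $v_{ij}=(X_j-X_i)/h_i$.

By Bernstein's inequality on fine grids and the Borel–Cantelli lemma, almost surely, for every $k$,
$$\sup_E\Big|\#\{j:X_j\in E\}-n\int_Ef\Big|=o(n\varepsilon^d),\tag{6.1}$$
where $E$ ranges over boxes in $\Omega$ with sides at most $k\varepsilon$. Hence, for continuous compactly supported $F$,
$$N_i^{-1}\sum_jF(v_{ij})=\int_{(\Omega-X_i)/h_i}F+o(1)\qquad\text{uniformly in }i.\tag{6.2}$$
Also, design averages of continuous functions converge to their integrals against $f$. We fix a design sequence with these properties.

### 6.1 Proof of Theorem 1

Let $K$ be even, continuous and compactly supported. Say that a sequence of matrices $S$ *has kernel $K$* if, for some constant $k$,

- $|S_{ij}|\le k(n\varepsilon^d)^{-1}1\{|X_i-X_j|\le k\varepsilon\}$ for all $i,j$;
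- $N_iS_{ij}-K(v_{ij})\to0$, uniformly over $j$ and over those $i$ for which $X_i$ is at distance at least $k\varepsilon$ from the boundary.

By uniform continuity of $f$ and $H$, transposition preserves the kernel. By (6.2), a matrix product has the convolution of the two kernels.

If $S$ reproduces affine functions, then
$$r_i^2\le\Big(\frac C2\sum_j|S_{ij}||X_j-X_i|^2\Big)^2+B\sum_jS_{ij}^2 .$$
Suppose that it also has kernel $K$. The right side is then $O(\varepsilon^4)$ uniformly. Outside a set of $o(n)$ boundary indices it equals (3.2) plus $o(\varepsilon^4)$. Therefore, with the bandwidth (3.3),
$$\limsup\Lambda(S)\le\lambda(K).\tag{6.3}$$

**Part (a).** Put $z_{ij}=(1,v_{ij}^T)^T$. The entry $(L_0)_{ij}$ is the first coordinate of $\Sigma_i^{-1}z_{ij}K_0(v_{ij})/N_i$, where
$$\Sigma_i=N_i^{-1}\sum_jz_{ij}z_{ij}^TK_0(v_{ij}).$$
For large $n$, the set $(\Omega-X_i)/h_i$ contains the part of the support of $K_0$ in some orthant. By (6.2), the matrices $\Sigma_i^{-1}$ are therefore uniformly bounded. Away from the boundary, $\Sigma_i$ tends to a diagonal matrix with first entry 1.

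So $L_0$ has kernel $K_0$, and (6.3) gives (a). In the same way $L_1$ has kernel $W$.

**Part (b).** Expanding (2.1) shows that $S^{\rm sym}$ has kernel
$$K=K_0+W-K_0*W.$$
Take $W(u)=M^{-d}w(u/M)$, with $w$ a smooth, radial, compactly supported density. By Taylor's formula,
$$W-K_0*W=-\frac{\nu(K_0)}{2d}M^{-d-2}(\Delta w)(\cdot/M)+O(M^{-d-3}),$$
and this function vanishes outside a ball of radius $O(M)$. Hence, as $M\to\infty$,
$$V(K)\to V(K_0),\qquad\limsup\nu(K)\le\nu(K_0)\Big(1+\frac1{2d}\int|u|^2|\Delta w|\Big).$$

Let $w_0$ be $2d$ times the Green function of the unit ball with pole at 0, extended by zero. It is a probability density, and $\Delta w_0=2d(\omega-\delta_0)$, where $\omega$ is the uniform distribution on the unit sphere.

Let $w$ be the convolution of $w_0$ with a smooth radial density supported in a ball of radius $\alpha$. Then $\int|u|^2|\Delta w|\le2d(1+2\alpha^2)$. Taking $\alpha$ small and then $M$ large gives $\lambda(K)\le2^{d/2}+\eta$.

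**Part (c): admissibility.** By (6.1), for large $n$ and uniformly in $t$,
$$|J_t|\asymp n\varepsilon,\qquad\mathbf x^TD_t\mathbf x\asymp n\varepsilon^3,\qquad\max_j|(D_t\mathbf x)_j|=O(\varepsilon).\tag{6.4}$$
Thus (2.2) is well defined. It is symmetric and nonnegative definite. By (2.3), $I-S^{\rm adm}$ is nonnegative definite and annihilates affine functions.

Suppose that (2.3) vanishes at $y$. Then for almost every $s$ there is $\beta_s$ such that $D_ty=\beta_sD_t\mathbf x$ for almost every $t$ in the window of $s$. The windows overlap and $D_t\mathbf x\ne0$, so $\beta_s$ equals a single $\beta$ almost everywhere.

It follows that $y-\beta\mathbf x$ is constant on almost every bin. Bins with $|t-t'|\le1/2$ share design points, so this vector is constant. The eigenvalue 1 therefore has multiplicity two, and Cohen's theorem gives admissibility.

**Part (c): risk.** Let $p_s\le1$ be the length of the window of $s$ divided by $M$. By (6.4), $|(A_s\mathbf x)_j|=O(\varepsilon p_s)$ and $\mathbf x^TA_s\mathbf x\asymp n\varepsilon^3p_s$. Each index is involved only for a set of $s$ of bounded length. So all entries of (2.2) are $O(1/(n\varepsilon))$, and they vanish unless $|X_i-X_j|=O(\varepsilon)$.

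Now let $X_i$ be away from the boundary, and let $t$ be within a bounded distance of $u_i$. Uniformly for $j\in J_t$,
$$|J_t|\sim N_i,\qquad(D_t\mathbf x)_j=h_i\{u_j-t-\tfrac12+o(1)\},\qquad\mathbf x^TD_t\mathbf x\sim N_ih_i^2/12.$$
Let $\chi(v)=6\{v(1-v)\}_+$, a probability density. Integrating in $t$ gives $\mathbf x^TA_s\mathbf x\sim N_ih_i^2/12$ and
$$(A_s\mathbf x)_j=-\frac{h_i}{12M}\{\chi(u_j-s)-\chi(u_j-s-M)+o(1)\}.$$

Put $\rho(v)=\int\chi(s)\chi(s+v)\,ds$. Since $u_j-u_i=v_{ij}+o(1)$ within the band, $S^{\rm adm}$ has kernel
$$K_M(v)=(1-|v|)_++\frac{2\rho(v)-\rho(v-M)-\rho(v+M)}{12M^2}.$$
As $M\to\infty$, we have $V(K_M)\to2/3$ and $\nu(K_M)\to1/6+1/6=1/3$. Since $V(K_0)=3/5$ and $\nu(K_0)=1/5$,
$$\lambda(K_M)\to\Big(\frac53\Big)^{1/2}\frac{10}9=\frac{10\sqrt{15}}{27}.$$
Now apply (6.3). ∎

### 6.2 Proof of Lemmas 1 and 2

**Lemma 1.** Let $\mathbf g=(g(X_i))_i$, and consider the rectangle of mean vectors
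$$a\mathbf 1+t\mathbf g,\qquad|a|\le A,\quad|t|\le1.$$
The functions $a+tg$ belong to every $\mathcal T(X_i)$. So the bias vector $b(a,t)$ satisfies $|b_i(a,t)|\le r_i$.

Translate the boundary of the rectangle by the error vector. By Fubini's theorem, for almost every error vector, $\Phi$ is differentiable with gradient $\hat\mu$ at almost every point of the translated path. As $\Phi$ is locally Lipschitz, the line integral of $\hat\mu$ around this path is zero.

Take expectations, which is legitimate because every $r_i$ is finite. Then subtract $\oint\mu\cdot d\mu=0$. The result is
$$\int_{-A}^A\mathbf 1\cdot\{b(a,1)-b(a,-1)\}\,da=\int_{-1}^1\mathbf g\cdot\{b(A,t)-b(-A,t)\}\,dt\le\frac{Cd}2\,nR.$$
For some $a$, the integrand on the left is at most $Cd\,nR/(4A)$. One of $\mathbf 1\cdot b(a,1)$ and $-\mathbf 1\cdot b(a,-1)$ is then at most half of this. ∎

**Lemma 2.** Each $\psi$ increases with $\tau$, so we may assume that $|\mu_1-\mu_0|^2=B\tau^2$. The likelihood ratio is $\mathcal L=e^{\tau Z-\tau^2/2}$, with $Z$ standard normal under $E_0$. By Cauchy–Schwarz,
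$$\theta-E_0T=E_1\{(\theta-T)/\mathcal L\}\le re^{\tau^2/2}.$$

Next put $p=1/(1+e^{\tau^2/2})$ and
$$D=p+(1-p)\mathcal L=p(1+e^{\tau Z}).$$
By the symmetry of $Z$, $E_0(1/D)=1/(2p)$. Writing $b=E_0T$ and using Cauchy–Schwarz again,
$$\begin{aligned}r^2&\ge pE_0T^2+(1-p)E_1(T-\theta)^2\\&=E_0\{D(T-\theta)^2\}+p(2\theta b-\theta^2)\\&\ge2p(\theta-b)^2+p(2\theta b-\theta^2)\\&=p\{(\theta-b)^2+b^2\}.\end{aligned}$$
This gives the second bound.

If $T$ is affine with standard deviation $s$, then $|E_1T-E_0T|\le\tau s$. Hence
$$\theta-E_0T\le|\theta-E_1T|+\tau s\le r\sqrt{1+\tau^2}.\qquad∎$$

### 6.3 Proof of Theorems 2 and 3(a)

Fix $\tau>0$ and choose $H$ so that $C^2QfH^{d+4}=B\tau^2$. By (6.2), the bumps (4.3) satisfy
$$\sum_j\phi_i(X_j)^2\le B\tau^2+o(1)$$
uniformly in $i$. Their heights $\theta_i=Ch_i^2$ have average
$$\bar\theta\sim C\Big(\frac{B\tau^2}{C^2Qn}\Big)^{2/(d+4)}\int_\Omega f^{(d+2)/(d+4)}.$$
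Comparison with (3.4) shows that an inequality $\bar\theta\le(\sqrt\psi+o(1))R$ implies
$$\liminf\Lambda\ge2^{d/2}\,\frac{d\tau^2}4\Big(\frac{1+4/d}{\psi}\Big)^{(d+4)/4}.\tag{6.5}$$
All the $o(1)$ terms below are independent of the estimator.

**Theorem 2.** We may assume that $R<\infty$. Take $a$ and $\sigma$ from Lemma 1. For large $n$, both
$$m_0=a+\sigma g\qquad\text{and}\qquad m_1=m_0+\sigma\phi_i$$
belong to $\mathcal T(X_i)$. Apply Lemma 2 with $T=\sigma\{\hat\mu_i-m_0(X_i)\}$, $\theta=\theta_i$ and $r=r_i$. Averaging over $i$ gives
$$\bar\theta\le\Big(\sqrt\psi+\frac{Cd}{8A}+o(1)\Big)R.$$
If $G=\infty$, let $A\to\infty$. Otherwise take $A=G/2$ and use $\psi\ge1$, which produces the stated extra factor.

In (6.5), the choice $\tau^2=4/(d+4)$, $\psi=e^{\tau^2}$ gives the first term of $\kappa_d$. The choice $\tau^2=2$, $\psi=1+e$ gives the second.

It remains to check that $\kappa_d2^{d/2}>1$. For $d=1$, the second term gives $2^{-1/2}\{5/(1+e)\}^{5/4}>1.02$. For $d\ge2$, the first gives at least $2\sqrt3/e>1$. ∎

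**Theorem 3(a).** For each $i$, apply the affine case of Lemma 2 with
$$m_0=g-g(X_i),\qquad m_1=m_0+\phi_i,\qquad T=(SY)_i.$$
By (4.2), the quantities $E_0T$ sum to zero over $i$. Thus $\bar\theta\le(\sqrt{1+\tau^2}+o(1))R$.

With $\tau^2=4/d$, (6.5) gives the lower bound $2^{d/2}$. Theorem 1(b) gives the matching upper bound. ∎

### 6.4 Proof of Theorem 3(b)

By Cohen's theorem and Theorem 1(c), it suffices to prove the lower bound for symmetric nonnegative definite $S$.

Consider the periodic Bernoulli function
$$\Gamma(v)=\sum_{k\ge1}\frac{\cos2\pi kv}{\pi^2k^2}.$$
It is positive definite, takes values in $[-1/12,1/6]$, and equals $v^2-|v|+1/6$ on $[-1,1]$.

Put $w(v)=(1-|v|)_+-\Gamma(v)$. Then $w(v)=5/6-v^2$ on $[-1,1]$, and for all $v$,
$$-\min(v^2,1)\le w(v)-\tfrac56\le0.\tag{6.6}$$

Let $H$ be positive and twice continuously differentiable, and define $U$ and $u_i$ as in section 2. We test row $i$ against
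$$m_i(x)=g(x)-g(X_i)+Ch_ih(x)\,w(U(x)-u_i).$$
Uniformly in $i$ and $x$,
$$h_ih(x)\min\{(U(x)-u_i)^2,1\}\le(1+o(1))(x-X_i)^2.$$
This is immediate when $|x-X_i|\ge\max h$. Otherwise it follows from the mean value theorem and the continuity of $H$.

The function $\frac56Ch_ih(x)$ and its first two derivatives are $O(\varepsilon^2)$. Together with (6.6), these facts show that $m_i/(1+\eta_n)\in\mathcal T(X_i)$ for all $i$, with some nonnegative $\eta_n\to0$.

Put
$$b_i=m_i(X_i)-\sum_jS_{ij}m_i(X_j),\qquad s_i^2=B\sum_jS_{ij}^2.$$
Then $(b_i^2+s_i^2)^{1/2}\le(1+\eta_n)r_i$. By (4.2),
$$\sum_ib_i=\frac56C\sum_ih_i^2-C\sum_{i,j}S_{ij}h_ih_j(1-|u_j-u_i|)_++C\sum_{i,j}S_{ij}h_ih_j\Gamma(u_j-u_i).$$

The last sum is the trace of a product of two nonnegative definite matrices, so it is nonnegative. By Cauchy–Schwarz in $j$ and (6.2), the middle term is at most $(\tau+o(1))\sum_is_i$ in absolute value, where
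$$\tau^2=\frac{2C^2}{3B}\max_\Omega fH^5.$$
Consequently
$$\frac{5C}{6n}\sum_ih_i^2\le\frac1n\sum_i\{b_i+(\tau+o(1))s_i\}\le\big(\sqrt{1+\tau^2}+o(1)\big)R.$$

Let $n\to\infty$, and then let $H$ tend uniformly to $H_*=\{6B/(C^2f)\}^{1/5}$, so that $\tau\to2$. We obtain
$$\liminf\ \varepsilon^{-2}\inf_SR(S)\ge\frac{\sqrt5\,C}6\int_0^1H_*^2f.$$
The right side is exactly the value given by (3.2) and (3.3) for $\nu=1/3$ and $V=2/3$. Its sample size factor is $10\sqrt{15}/27$. ∎

### 6.5 Proof of Theorem 4

The bound for $L_0$ follows from Theorem 1(a), since the class has been reduced.

For the lower bound let
$$w(v)=\begin{cases}1-\frac32v^2,&|v|\le1/\sqrt6,\\[2pt]\frac12(4/\sqrt6-|v|)_+^2,&|v|>1/\sqrt6.\end{cases}$$
This function is continuously differentiable, with $w''\in\{-3,1,0\}$ almost everywhere. Direct integration gives $Q_w=\int w^2=71/(30\sqrt6)$.

The functions
$$m_0=\tfrac12\{g-g(X_i)\},\qquad m_1=m_0+\tfrac12Ch_i^2\,w((\cdot-X_i)/h_i)$$
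have $C$-Lipschitz derivatives. Choose $H$ so that $C^2Q_wfH^5=16B$. Lemma 2 then applies to $T=(SY)_i$ with $\tau=2+o(1)$, and (4.2) gives
$$\frac C{2n}\sum_ih_i^2\le(\sqrt5+o(1))R.$$
So $R$ is asymptotically at least (3.4) with $Q=16/15$ replaced by $Q_w$. Hence
$$\liminf\Lambda\ge\frac Q{Q_w}=\frac{32\sqrt6}{71}.\qquad∎$$
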